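# A Distribution-Free Stein Phenomenon for Gated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

State-wise conformal calibration is noisy, and mixing it with pooled or recent evidence introduces bias. We ask whether a data-driven mixture can gain substantially in favorable cases and lose on no distribution at all. We consider $G$ discrete states with independent scores from arbitrary continuous laws, and measure squared conditional coverage error summed over states. We prove three results. (i) When the error is integrated over all coverage levels, an explicit evidence gate captures at least a fraction $1-G_0/G$ of the oracle gate's gain, for every collection of score laws. Here $G_0$ is an absolute constant, $G\ge G_0$, the state sample sizes are at least two and within a factor of two, and the second channel is independent of the samples. A cross-fitted version needs no external data, is never worse than state-wise calibration, and improves on it by a factor of order $G$ when the states agree. (ii) At a single miscoverage level $\alpha$, the best state-wise order statistic is admissible among all randomized rules if and only if $(n_g+2)\alpha$ is a non-integer for every sample size $n_g$, however many states there are. (iii) For a common sample size $n\ge2$ and sufficiently many states, arbitrarily large gains without any loss are possible when $(n+2)\alpha$ is an integer, and over every window of levels longer than $2/(n+2)$. The constant $G_0$ is not optimized.

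## 1 Introduction

Conformal prediction (CP) can be calibrated separately within each state of a data stream (Vovk et al., 2005; Vovk, 2012). This state-wise, or Mondrian, calibration assumes nothing about how the states are related, but its coverage fluctuates widely when each state has been visited only a few times. Fang and Lee (2026) address this with State-Adaptive Bayesian CP (SA-BCP), which mixes a spatial, state-matched distribution function with a temporal one through an evidence gate $D/(D+K)$. They derive an approximate mean-squared-error optimum for $K$ in terms of an unobservable bias. They also report that the gated method beats its spatial-only ablation, in interval score, in all 24 of their experimental settings.

Their optimum is a ratio of variance to squared bias, as in the oracle behind the estimator of James and Stein (1961). For Gaussian means that oracle can be imitated at no risk: shrinkage is never worse than separate estimation, and is sometimes better by a factor proportional to the number of means. This suggests a basic question. **Does the same hold for conformal calibration, in finite samples and for every continuous score distribution?** There is reason for doubt. An unrestricted distribution can produce, with small probability, a sample that wrongly appears to agree with the temporal channel, and exact dominance must pay for every such event.

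**Contributions.** For discrete states with independent continuous scores, we prove the following.

1. **A distribution-free James–Stein theorem.** For error integrated over all levels, comparable sample sizes $n_g\ge2$ and $G\ge G_0$, an explicit gate obtains a fraction $1-G_0/G$ of the oracle gain, with no additive remainder (Theorem 1). The temporal channel must be independent of the samples but may be arbitrarily wrong. Corollaries 1 and 2 treat pooling across states and unbalanced samples.
2. **An exact criterion at a single level.** The best state-wise order statistic is admissible if and only if no $(n_g+2)\alpha$ is an integer (Theorem 2). Competitors may be randomized and may use the numerical values of all scores in all states.
3. **Unbounded gains at exceptional levels and over windows.** For a common $n\ge2$ and large $G$, state-wise calibration is dominated, by an unbounded factor in favorable cases, at the integer levels and over any window of levels longer than $2/(n+2)$ (Theorem 3).

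**Findings.** The answer depends on which levels are scored. Over a window of levels, borrowing strength can be free. At the single level of 90%, it can be free with 18 scores per state, and it cannot be with 19.

**Paper organization.** Section 2 reviews earlier work. Section 3 defines the problem and the gate. Section 4 contains the theorems and their proofs. Section 5 works through examples, and Section 6 discusses limitations.

## 2 Related Work

**State-conditional CP and borrowing strength.** Localized CP weights calibration scores by similarity to the test point (Guan, 2023; Hore and Barber, 2025). Recent work bounds its conditional coverage error (Min et al., 2026; Conrad et al., 2026), and Liang et al. (2026) obtain minimax rates for training-conditional error under drift. For small groups, Ding et al. (2023) cluster classes, and Bersson and Hoff (2024) use other groups to design the score. Rafe and Das (2026) shrink Mondrian thresholds with weights $n/(n+K)$, explicitly motivated by James–Stein estimation. Such weights are classical in credibility theory (Bühlmann, 1967). To our knowledge, this literature contains no proof that a data-driven pooling rule has coverage error at most that of state-wise calibration on every distribution.

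**Nonparametric admissibility.** Aggarwal (1955) found the best invariant estimator of a continuous distribution function under Cramér–von Mises loss. The closest precursor of our work is Brown (1988), who proved this estimator inadmissible by a correction whose relative gain is $O(1/n)$. We use a version of his correction, and the idea is his. Our contribution is to show that this small gain can pay for the failures of aggressive shrinkage, so that exact dominance coexists with an unbounded improvement factor. Brown also proved admissibility of the sample median in discrete problems. Theorem 2 concerns continuous laws, all levels and any number of samples.

**Shrinkage outside the Gaussian model.** Shrinkage of multinomial probabilities (Fienberg and Holland, 1973) and of kernel means (Muandet et al., 2016) comes with asymptotic comparisons or additive remainders. Exact dominance can be impossible: the empirical distribution function is admissible under squared error integrated against a fixed measure (Cohen and Kuo, 1985), and Stein's paradox cannot occur with finite sample spaces (Gutmann, 1982). Our proof of Theorem 2 combines the stepwise Bayes method (Meeden et al., 1985) with the familiar use of Ramsey's theorem to pass to order-invariant rules (Moran et al., 1985). Yu and Chow (1991) use a related reduction to invariant rules to prove minimaxity.

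## 3 Methodology

### 3.1 Problem Setup and Notation

There are $G$ states. State $g$ has $n_g\ge1$ scores $E_{g,1},\dots,E_{g,n_g}$ with continuous distribution function $F_g$, and all scores are independent. No relation among the $F_g$ is assumed. After conditioning on the state sequence, this covers any stream whose scores are conditionally independent with laws determined by their states.

Write $m_g=n_g+2$ and $\tau=1-\alpha$. Order statistics are denoted $E_{g,(k)}$, with $E_{g,(0)}=-\infty$ and $E_{g,(n_g+1)}=+\infty$.

A *rule* is a measurable, possibly randomized, choice of thresholds $q_{g,\tau}\in[-\infty,\infty]$ based on all the data. Its prediction set contains the responses whose score is at most $q_{g,\tau}$. Its coverage given the data and the state is therefore $F_g(q_{g,\tau})$. For a probability measure $\mu$ on levels, the risk is

$$
R_\mu=\sum_{g=1}^G m_g\,\mathbb E\int\big(F_g(q_{g,\tau})-\tau\big)^2\,\mu(d\tau). \tag{1}
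$$

We call the integral the *loss* of state $g$. The factors $m_g$ weight states roughly by their number of visits. One rule *dominates* another if its risk is no larger for all continuous $F_1,\dots,F_G$ and is smaller for some. An undominated rule is *admissible*.

If $F$ is continuous and $Z\sim F$, then for every fixed $q$,

$$
(F(q)-\tau)^2=\tau^2+2\,\mathbb E\big[(F(Z)-\tau)\,\mathbb I(Z\le q)\big], \tag{2}
$$

because the expectation equals $\int_0^{F(q)}(u-\tau)\,du$.

**The benchmark.** Let $Z\sim F_g$ be a fresh score. Given that it has rank $r$ among the $n_g+1$ scores of state $g$, the mean of $F_g(Z)$ is $r/m_g$. By (2), a best order statistic is

$$
q^0_{g,\tau}=E_{g,(k_g)},\qquad k_g=\lfloor\tau m_g\rfloor .
$$

This is our benchmark. Its risk $R^0_\mu$ does not depend on the $F_g$. It is at most the risk of the usual conformal rank $\lceil\tau(n_g+1)\rceil$ and of its randomized version, so dominating the benchmark also dominates these. The benchmark equals the usual conformal threshold whenever $(n_g+1)\alpha$ or $(n_g+2)\alpha$ is an integer.

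**All levels together.** A nondecreasing $\hat F:\mathbb R\to[0,1]$ defines thresholds $q_\tau=\inf\{z:\hat F(z)>\tau\}$. Almost surely, $Z\le q_\tau$ if and only if $\hat F(Z)\le\tau$. Integrating (2) gives

$$
\int_0^1(F(q_\tau)-\tau)^2\,d\tau=\int(\hat F-F)^2\,dF. \tag{3}
$$

The right side is the squared error used by Fang and Lee (2026), integrated over levels. When $\mu$ is uniform on $[0,1]$, we write $R$ for $R_\mu$.

### 3.2 Spatio-Temporal Decoupling

**Spatial channel.** The benchmark thresholds are generated by

$$
L_g(z)=\frac{1+\sum_{i}\mathbb I(E_{g,i}\le z)}{m_g}.
$$

Lemma 1 shows that their all-level risk is $G/6$.

**Temporal channel.** Let $H_g$ be any distribution function. It is either fixed or computed from data independent of the samples, in which case we condition on those data. Examples are a discounted empirical distribution from a separate recent block and the forecast of a pretrained model. It may be common to all states.

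**The gate.** The gated estimate is $(1-\pi)L_g+\pi H_g$. An evidence threshold $K$ corresponds to $\pi=K/(m_g+K)$. This is the SA-BCP gate for exact state matching, with the two pseudo-counts of $L_g$ in place of a cold-start prior. Let $R(\pi)$ be the all-level risk with a common deterministic weight $\pi$. The *oracle gain* is

$$
\Delta=\frac G6-\min_{0\le\pi\le1}R(\pi).
$$

The minimizing weight depends on the unknown laws.

### 3.3 Data-Driven Gate Selection

Assume $n_g\ge2$ for all $g$, and fix $\varepsilon=1/2000$.

**Algorithm 1 (Stein gate).**

1. Compute $W_{g,i}=H_g(E_{g,i})$ and the within-state averages $\bar W_g$.
2. Compute
$$
\hat V_g=\frac{\sum_{i<j}|W_{g,i}-W_{g,j}|}{n_g(n_g-1)},\qquad
\hat M_g=\frac13-\frac1{n_g}\sum_iW_{g,i}(1-W_{g,i})-\hat V_g,
$$
and $\hat B_g=m_g\hat M_g+2\hat V_g-\frac16$. Put $\hat V=\sum_g\hat V_g$ and $\hat B=\sum_g\hat B_g$.
3. Set $\hat\pi=\hat V/\max(\hat V,\hat B)$, with $\hat\pi=0$ if $\hat V=0$.
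4. Set
$$
\chi=\min\Big\{1,\Big(\frac{\hat V}{\varepsilon G}-1\Big)_+\Big\},\qquad
T_g=L_g+\frac{H_g-\bar W_g}{3m_g}.
$$
5. Output $\chi\,[(1-\hat\pi)L_g+\hat\pi H_g]+(1-\chi)\,T_g$, clipped to $[0,1]$.

The function $T_g$ is Brown's correction, averaged over a reference point drawn from $H_g$ and given a convenient step size. It is used only when $\hat V<G/1000$, that is, when the temporal channel is almost constant on most samples. Otherwise the algorithm is an ordinary gate with an estimated weight.

### 3.4 Implementation Details

The output is nondecreasing, so the prediction sets are nested across levels. Each $\hat V_g$ is a linear combination of the sorted $W_{g,i}$. Given these values, the gate is computed in $O(\sum_gn_g\log n_g)$ time. The algorithm does not use the constant $G_0$.

## 4 Theoretical Guarantees

Until the end of Corollary 2, $\mu$ is uniform on $[0,1]$, all $n_g\ge2$, and $\lesssim$ hides absolute constants. Define

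$$
V_g=\int F_g(1-F_g)\,dH_g,\qquad M_g=\int(H_g-F_g)^2\,dF_g,\qquad B_g=m_gM_g+2V_g-\tfrac16,
$$

and let $V=\sum_gV_g$ and $B=\sum_gB_g$.

We work on the probability scale. Write $E_{g,i}=F_g^{-1}(U_{g,i})$ with independent uniform $U_{g,i}$, and let $Q_g=H_g\circ F_g^{-1}$. In $L^2(0,1)$, with norm $\|\cdot\|$, define

$$
e_g=L_g\circ F_g^{-1}-\mathrm{id},\qquad d_g=Q_g-\mathrm{id},\qquad v_g=d_g-e_g,\qquad h_g=Q_g-\bar W_g .
$$

By (3), the gate has loss $\|e_g+\pi v_g\|^2$ in state $g$.

**Lemma 1 (Exact Risks).**

(i) *$R(\pi)=G/6-2\pi V+\pi^2B$.*

(ii) *$m_g\,\mathbb E\int(T_g-F_g)^2dF_g\le\frac16-\frac{V_g}{6m_g}$.*

(iii) *$\hat V_g$ and $\hat B_g$ are unbiased for $V_g$ and $B_g$.*

(iv) *We have*
$$
0\le V_g\le\tfrac14,\qquad \tfrac1{12}\le B_g\le m_g,\qquad m_gM_g\le3B_g,\qquad B_g\ge3m_g\big(\tfrac1{12}-V_g\big)_+^2 .
$$

*Proof.* Fix a state and drop its index. If $W,W'$ are independent copies of $Q(U)$, then

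$$
V=\tfrac12\mathbb E|W-W'|=\int_0^1(2u-1)Q(u)\,du. \tag{4}
$$

The first equality follows by integrating against $dH$ the probability that a point separates two independent scores. The second uses monotonicity of $Q$.

(i) We have $\mathbb Ee(u)=(1-2u)/m$ and $\operatorname{Var}e(u)=nu(1-u)/m^2$. Hence $\mathbb E\|e\|^2=1/(6m)$ and, by (4), $\mathbb E\langle e,d\rangle=(\frac16-V)/m$. Since $\|d\|^2=M$,

$$
m\,\mathbb E\langle e,v\rangle=-V,\qquad m\,\mathbb E\|v\|^2=B. \tag{5}
$$

Expand $\|e+\pi v\|^2$ and sum over states.

(ii) We have $\mathbb E\langle e,Q\rangle=-V/m$. Also $\int e=m^{-1}\sum_i(\frac12-U_i)$, so

$$
\mathbb E\Big[\bar W\int e\Big]=-\frac{\operatorname{Cov}(W,U)}m=-\frac V{2m}.
$$

Thus $\mathbb E\langle e,h\rangle=-V/(2m)$. Since $|W-W'|\le1$, we have $\operatorname{Var}W\le V$, and so $\mathbb E\|h\|^2=(1+1/n)\operatorname{Var}W\le\frac32V$. The change in weighted risk is

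$$
\tfrac23\,\mathbb E\langle e,h\rangle+\frac{\mathbb E\|h\|^2}{9m}\le-\frac V{3m}+\frac V{6m}.
$$

(iii) Expanding $\|Q-\mathrm{id}\|^2$ and using (4) gives $M=\frac13-\mathbb E[W(1-W)]-V$. Both claims follow.

(iv) The bounds on $V$ follow from its definition. By (5) and $|v|\le1$, we have $B\le m$. Also $B\ge m\int\operatorname{Var}e=n/(6m)\ge\frac1{12}$, and therefore $mM\le B+\frac16\le3B$. Finally, by Cauchy–Schwarz,

$$
B\ge m\|\mathbb Ev\|^2\ge3m\,\langle\mathbb Ev,2\,\mathrm{id}-1\rangle^2=3m\Big(V-\frac n{6m}\Big)^2,
$$

and $n/(6m)\ge\frac1{12}$. ∎

The linear term in (i) is never positive, however wrong the temporal channel is. The oracle weight is $\pi^*=V/\max(V,B)$. Since $\pi^*B\le V\le3B$,

$$
\frac{V^2}{3B}\le\Delta\le\frac{V^2}B. \tag{6}
$$

For a common sample size, and when $\pi^*<1$, the corresponding threshold is

$$
K^*=\frac{\bar V}{\bar M+(\bar V-\frac16)/m},
$$

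where bars denote averages over states. This is an exact, all-level counterpart of the variance-to-bias formula of Fang and Lee (2026).

To analyze the estimated gate, introduce the unobserved quantities

$$
\tilde V=-\sum_gm_g\langle e_g,v_g\rangle,\qquad \tilde B=\sum_gm_g\|v_g\|^2,\qquad
Y=\sum_g\Big(\tfrac23\langle e_g,h_g\rangle+\frac{\|h_g\|^2}{9m_g}\Big).
$$

Relative to the benchmark, the gate changes the total weighted squared error by $X(\pi)=-2\pi\tilde V+\pi^2\tilde B$, and the $T_g$ change it by $Y$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Lemma 2 (Fluctuations).** *Let $m=\min_gm_g$ and suppose $m_g\le2m$ for all $g$.*

(i) *$\|\tilde V-V\|_6+\|\tilde B-B\|_6+\|\hat B-B\|_6\lesssim\sqrt B$.*

(ii) *$\|\hat V-V\|_6+\|Y-\mathbb EY\|_2\lesssim\sqrt{G/m}$.*

(iii) *If $G\ge1/\varepsilon$ and $V\le\varepsilon G/2$, then $\mathbb P(\hat V>\varepsilon G)\lesssim V/(mG)^2$.*

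*Proof.* We use two standard facts. By the Dvoretzky–Kiefer–Wolfowitz inequality, the uniform error of an empirical distribution function on $n$ points has $L^{12}$ norm $\lesssim n^{-1/2}$. By the Marcinkiewicz–Zygmund inequality, independent centered variables satisfy $\|\sum_i\xi_i\|_6\lesssim(\sum_i\|\xi_i\|_6^2)^{1/2}$.

(i) Fix a state and drop its index. Let $P$ and $\hat P$ be the true and empirical distribution functions of the $W_i$, viewed on $(0,1)$. Expanding the squares gives $\|P-\mathrm{id}\|^2=M$ and $\|\hat P-\mathrm{id}\|^2=\hat M+\hat V/n$. The state's contributions to $\tilde V$, $\tilde B$ and $\hat B$ are therefore

$$
\begin{aligned}
&-m\langle e,d\rangle+m\|e\|^2,\\
&mM-2m\langle e,d\rangle+m\|e\|^2,\\
&mM+2m\langle\hat P-P,P-\mathrm{id}\rangle+m\|\hat P-P\|^2+O(1).
\end{aligned}
$$

The function $L$ is within $1/m$ of the empirical distribution function. So, after centering, each contribution has $L^6$ norm $\lesssim\sqrt{m_gM_g}+1\lesssim\sqrt{B_g}$, by Lemma 1(iv). Apply the second fact to the sum over states.

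(ii) Let $b=\lfloor(m-2)/2\rfloor\ge m/5$. Following Hoeffding (1963), select $b$ disjoint pairs in each sample and add up the $bG$ differences $|W_{g,i}-W_{g,j}|$. This is a sum of independent $[0,1]$-valued variables with mean $2bV$. Its average over all selections is $2b\hat V$. The triangle inequality and the second fact give $\|\hat V-V\|_6\lesssim\sqrt{G/b}$.

The summands of $Y$ are independent and bounded in absolute value by $\|e_g\|+1/m_g$. Hence $\operatorname{Var}Y\lesssim G/m$.

(iii) If $V=0$, then $\hat V=0$ almost surely. Otherwise put $x=V/(\varepsilon G)\le\frac12$. The representation in (ii) and Jensen's inequality give

$$
\mathbb E\exp(2bt\hat V)\le\exp\big(2bV(\mathrm e^t-1)\big).
$$

Taking $\mathrm e^t=1/x$ yields $\mathbb P(\hat V>\varepsilon G)\le(x\mathrm e^{1-x})^{2b\varepsilon G}$. Now $x\mathrm e^{1-x}\le\min(\mathrm ex,5/6)$ and $2b\varepsilon G\ge1$. The probability is thus at most $\mathrm ex\,(5/6)^{2b\varepsilon G-1}\lesssim x/(mG)^2$. Finally, $x\le V$. ∎

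**Theorem 1 (Distribution-Free James–Stein Gate).** *There is an absolute integer $G_0$ with the following property. Suppose $G\ge G_0$, all $n_g\ge2$, and $\max_gm_g\le2\min_gm_g$. For all continuous $F_1,\dots,F_G$ and all fixed distribution functions $H_1,\dots,H_G$, the all-level risk $R$ of Algorithm 1 satisfies*

$$
\frac G6-R\;\ge\;\Big(1-\frac{G_0}G\Big)\,\Delta. \tag{7}
$$

*In particular,*

$$
R\le\frac G6\qquad\text{and}\qquad R\le\min_{0\le\pi\le1}R(\pi)+\frac{G_0}6. \tag{8}
$$

*If $G>G_0$, the first inequality in (8) is strict unless every $H_g(E_{g,1})$ is almost surely constant.*

*Proof.* Let $m=\min_gm_g$. Clipping cannot increase the squared error in (3), and that error is convex in the estimate. Hence

$$
R-\frac G6\le\mathbb E\big[\chi X(\hat\pi)+(1-\chi)Y\big]. \tag{9}
$$

Lemma 1 gives

$$
\mathbb EX(\pi^*)=-\Delta,\qquad \mathbb EY\le-\frac V{12m},\qquad \frac G{12}\le B\le2mG,\qquad V\le\frac G4 .
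$$

We first show that the correction is at least as good as the oracle gate when $V$ is small. If $V\le3\varepsilon G$, then Lemma 1(iv) and Jensen's inequality give

$$
B\ge3mG\big(\tfrac1{12}-3\varepsilon\big)^2\ge36\varepsilon mG\ge12mV .
$$

By (6),

$$
V\le3\varepsilon G\quad\Longrightarrow\quad\Delta\le\frac V{12m}. \tag{10}
$$

*Case 1: $V\le\varepsilon G/2$.* We have $\chi=0$ unless $\hat V>\varepsilon G$. Always $|X(\hat\pi)|\le2mG$ and $|Y|\le G$. Take $G_0\ge1/\varepsilon$. By (9) and Lemma 2(iii), for an absolute constant $C$,

$$
R-\frac G6\le-\frac V{12m}+3mG\,\mathbb P(\hat V>\varepsilon G)\le-\Big(1-\frac CG\Big)\frac V{12m}.
$$

With $G_0\ge C$, this and (10) give (7).

*Case 2: $V>\varepsilon G/2$.* By (6), $\Delta\gtrsim G^2/B$. It therefore suffices to prove

$$
R-\frac G6\le-\Delta+O(G/B). \tag{11}
$$

Put $\delta=\hat\pi-\pi^*$ and $\Xi=|\hat V-V|+|\hat B-B|$. Lemma 2 and $B\ge G/12$ give $\|\Xi\|_6\lesssim\sqrt B$.

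The denominators of $\hat\pi$ and $\pi^*$ differ by at most $\Xi$. If $\Xi\le B/2$, the denominator of $\hat\pi$ is at least $B/2$, and so

$$
|\delta|\le\frac{2(|\hat V-V|+\pi^*\Xi)}B .
$$

Otherwise $|\delta|\le1\le(2\Xi/B)^3$. Since $\pi^*\lesssim G/B$ and $\sqrt{G/m}\lesssim G/\sqrt B$, we obtain

$$
\|\delta\|_2\lesssim GB^{-3/2}. \tag{12}
$$

Next,

$$
X(\hat\pi)-X(\pi^*)=B\delta^2+2\delta(\pi^*B-V)-2\delta(\tilde V-V)+\delta(\hat\pi+\pi^*)(\tilde B-B).
$$

The second term vanishes unless $V>B$ and $\hat\pi<1$. In that event either $\hat B>\hat V$ or $\hat V=0$, and each implies $V-B\le\Xi$. So this term is at most $2|\delta|\Xi$ in absolute value. Cauchy–Schwarz, Lemma 2 and (12) now give

$$
\mathbb E|X(\hat\pi)-X(\pi^*)|\lesssim\frac{G^2}{B^2}+\frac GB\lesssim\frac GB. \tag{13}
$$

It remains to separate $\chi$ from the errors. The standard deviations of $X(\pi^*)$ and $Y$ are $\lesssim G/\sqrt B$, by Lemma 2. The variable $\chi$ is a $1/(\varepsilon G)$-Lipschitz function of $\hat V$, so its standard deviation is $\lesssim(mG)^{-1/2}\lesssim B^{-1/2}$. Its covariances with $X(\pi^*)$ and $Y$ are thus $O(G/B)$. Writing $\bar\chi=\mathbb E\chi$, we get from (9) and (13)

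$$
R-\frac G6\le-\bar\chi\Delta-(1-\bar\chi)\frac V{12m}+O(G/B).
$$

If $V\le3\varepsilon G$, then (10) gives (11). If $V>3\varepsilon G$, Chebyshev's inequality gives

$$
1-\bar\chi\le\mathbb P(\hat V<2\varepsilon G)\lesssim\frac1{mG}\lesssim\frac1B .
$$

Since $\Delta\le G/6$, this again gives (11). Thus (7) holds.

The bounds (8) follow from $0\le\Delta\le G/6$. The statement about strictness follows from (4) and (6). ∎

The gain does not require outside information, because the states can supply each other's second channel.

**Corollary 1 (Pooling without External Data).** *Suppose $G\ge2G_0$ and all states have the same sample size $n\ge2$. Split the states in advance into two halves, as evenly as possible. Run Algorithm 1 on each half, using the pooled empirical distribution function of the other half as $H_g$. Then $R\le G/6$ for all continuous laws. If $F_1=\dots=F_G$, then $R\le1+G_0/3$.*

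*Proof.* Apply (8) to each half, conditionally on the other. This gives the first claim.

For the second, let the halves have sizes $G'$ and $G''$. The empirical distribution function of $nG''$ scores has expected loss $1/(6nG'')$. Comparing with $\pi=1$ in (8),

$$
R\le\frac{n+2}{6n}\Big(\frac{G'}{G''}+\frac{G''}{G'}\Big)+\frac{G_0}3\le1+\frac{G_0}3.\qquad∎
$$

**Corollary 2 (Unbalanced Samples and the Best Threshold $K$).** *Let $n_g\ge2$ be arbitrary and $0<\eta\le1$. Partition the states, using only their sample sizes, into $J$ classes within which the $m_g$ differ by a factor of at most $1+\eta$. Use Algorithm 1 on classes with at least $G_0$ states and the benchmark on the others. Let $R_K$ be the all-level risk of the gate with weights $K/(m_g+K)$. Then, for all continuous laws and all fixed $H_g$,*

$$
R\le\frac G6\qquad\text{and}\qquad R\le(1+3\eta)^2\inf_{K\ge0}R_K+\frac{JG_0}6 .
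$$

*Proof.* Both bounds in (8) hold within each class. For a small class they hold because its benchmark risk is below $G_0/6$. This proves the first claim.

Fix $K$ and put $\pi_g=K/(m_g+K)$. Let $\pi$ be the largest of these weights in the class of $g$. Then $0\le\pi-\pi_g\le\eta\,\pi_g(1-\pi_g)$.

Write $[\![f]\!]=(\mathbb E\|f\|^2)^{1/2}$ and $a=[\![e_g+\pi_gv_g]\!]$. At least half of $[\![e_g]\!]^2$ is variance, and $e_g+\pi_gv_g=(1-\pi_g)e_g+\pi_gd_g$. Hence $(1-\pi_g)[\![e_g]\!]\le\sqrt2\,a$. Also $\pi_g[\![v_g]\!]\le a+[\![e_g]\!]$. Therefore

$$
[\![e_g+\pi v_g]\!]\le a+\eta(1-\pi_g)\big(a+[\![e_g]\!]\big)\le(1+3\eta)a .
$$

Use this $\pi$ as the comparator in (8) and sum over classes. ∎

We now turn to other measures $\mu$. The proof of Theorem 1 used a small improvement within each state to pay for rare errors of the gate. The next lemma supplies such an improvement in two further settings.

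**Lemma 3 (Improvement within One State).** *Consider one state with $n\ge1$ scores, let $m=n+2$, and let $\rho$ be the benchmark's expected loss. Suppose that either*

(a) *$\mu$ is a point mass at $\tau=k/m$ for an integer $1\le k\le n+1$, or*

(b) *$\mu$ is uniform on a subinterval of $[0,1]$ whose interior contains $j/m$ and $(j+1)/m$ for some integer $j$.*

*There is $\kappa=\kappa(n,\mu)>0$ and a rule depending on a reference point $c\in[-\infty,\infty]$ whose expected loss, for every $c$ and every continuous $F$, is at most*

$$
\rho-\kappa\min\{F(c),1-F(c)\}^m .
$$

*Proof.* Let $\theta=F(c)$ and let $Z$ be a fresh score.

(a) Use the median of $E_{(k-1)}$, $c$ and $E_{(k)}$. This differs from the benchmark only by excluding $Z$ when it has rank $k$ and exceeds $c$. By (2), the gain is

$$
2\binom n{k-1}\int_\theta^1\Big(u-\frac km\Big)u^{k-1}(1-u)^{m-k-1}\,du=\frac2m\binom n{k-1}\theta^k(1-\theta)^{m-k}.
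$$

(b) Choose $0<s\le1/(8m)$ such that $j/m-2s$ and $(j+1)/m+2s$ lie in the interval. Put

$$
\delta_-=-s\,\frac{j+1}j,\qquad\delta_+=s\,\frac{m-j}{m-j-1}.
$$

Since $1\le j\le m-2$, we have $|\delta_\pm|\le2s$. If exactly $j-1$ scores are at most $c$, add $\delta_-$ to $L$ on $[E_{(j-1)},c]$. If exactly $j$ scores are at most $c$, add $\delta_+$ to $L$ on $(c,E_{(j+1)})$. The result is nondecreasing.

The value at $Z$ changes precisely when exactly $j$ of all $n+1$ points are at most $c$ and $Z$ has rank $j$ or $j+1$. Each of these two events has probability

$$
p=\frac1{n+1}\binom{n+1}j\theta^j(1-\theta)^{n+1-j}.
$$

The conditional means of $F(Z)$ on them are

$$
u_-=\theta\,\frac j{j+1},\qquad u_+=1-(1-\theta)\frac{m-j-1}{m-j}.
$$

Let $w$ be the density of $\mu$. By (2), moving the value at $Z$ from $x$ to $x+\delta$ inside the interval contributes $w[\delta^2-2\delta(F(Z)-x)]$ to the change in loss. The unknown $\theta$ cancels from the linear terms:

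$$
\delta_-\Big(u_--\frac jm\Big)+\delta_+\Big(u_+-\frac{j+1}m\Big)=s\Big(\frac{j+1}m-\theta\Big)+s\Big(\theta-\frac jm\Big)=\frac sm .
$$

The expected loss thus changes by at most $wp(8s^2-2s/m)\le-wps/m$. Finally, $p\ge\min(\theta,1-\theta)^m/(n+1)$. ∎

At every other single level no improvement exists, even when arbitrarily many states are combined.

**Theorem 2 (Admissibility at a Single Level).** *Let $\mu$ be the point mass at $\tau=1-\alpha\in(0,1)$. Let $G\ge1$ and $n_1,\dots,n_G\ge1$ be arbitrary. The benchmark is admissible among all rules if and only if $(n_g+2)\alpha\notin\mathbb Z$ for every $g$.*

*Proof.* If some $m_g\alpha$ is an integer, apply Lemma 3(a) in that state with a finite $c$, and keep the benchmark elsewhere. This rule dominates the benchmark.

Otherwise write $\tau m_g=k_g+\varphi_g$ with $0<\varphi_g<1$. Suppose a rule has $R_\mu\le R^0_\mu$ for all continuous laws. We show that equality always holds.

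*Step 1: linearization.* Let $\mathbf E$ denote all $N=\sum_gn_g$ scores, and let $Z_g\sim F_g$ be fresh. Put $\sigma_g=-1$ if the rank of $Z_g$ within state $g$ is at most $k_g$, and $\sigma_g=1$ otherwise. Let $f_g(\mathbf E,Z_g)\in[0,1]$ be the probability, over the rule's randomization, that the rule and the benchmark disagree about including $Z_g$. By (2), for all continuous laws,

$$
\tfrac12(R_\mu-R^0_\mu)=\sum_gm_g\,\mathbb E\big[f_g(\mathbf E,Z_g)\,\sigma_g\,(F_g(Z_g)-\tau)\big]\le0. \tag{14}
$$

Fix continuous laws $F_1^*,\dots,F_G^*$. It suffices to show that every $f_g$ vanishes almost surely under them.

Their quantile functions are strictly increasing. These maps therefore preserve ranks and send atomless laws on $(0,1)$ to atomless laws. Compose each coordinate of each $f_g$ with the quantile function of its state. We may then assume that (14) holds for all continuous laws on $(0,1)$, and must show that each $f_g$ vanishes Lebesgue-almost everywhere on $(0,1)^{N+1}$.

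Suppose instead that $f_{g_0}\ge\eta>0$ on a set $A$ of positive measure.

*Step 2: reduction to finitely many patterns.* Choose a Lebesgue density point of $A$ with distinct coordinates. Surround its coordinates by $N+1$ disjoint intervals of equal length, called *cells*. Each cell belongs to the state of its coordinate. Thus state $g_0$ has $n_{g_0}+1$ cells and every other state $h$ has $n_h$.

A *$g$-pattern* assigns each of the $N+1$ points $(\mathbf E,Z_g)$ to a cell of its own state, and specifies the order of the points within each cell. Let $\omega_0$ be the $g_0$-pattern of the density point.

Fix an integer $\ell\ge N+1$. Divide each cell into $\ell_0$ equal *pieces*, numbered from left to right, where $\ell_0$ is chosen below. Color each $(N+1)$-element set $I\subset\{1,\dots,\ell_0\}$ as follows. Consider every state $g$, every assignment of the points $(\mathbf E,Z_g)$ to cells of their own states, and every ordering of these points. Put the $i$th point in the piece of its cell numbered by the $i$th smallest element of $I$. Record the average of $f_g$ on the resulting box, rounded down to a multiple of $1/\ell$. The color of $I$ is the list of all these records.

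The number of possible colors does not depend on $\ell_0$ or on the cell length. By the finite Ramsey theorem, we can choose $\ell_0$ so that any such coloring has a set of $(N+1)\ell$ indices whose $(N+1)$-subsets all share one color.

Now take the cells so short that the complement of $A$ occupies less than a fraction $\frac12\ell_0^{-(N+1)}$ of the cube around the density point. Every box of pattern $\omega_0$ then has $f_{g_0}$-average at least $\eta/2$.

Split the monochromatic set into $N+1$ consecutive blocks of $\ell$ indices, one for each cell, and retain only the corresponding pieces. Consider boxes made of distinct retained pieces. Two such boxes with the same $g$-pattern $\omega$ order their piece numbers in the same way. Their $f_g$-averages therefore differ by at most $1/\ell$. Let $f^\ell_g(\omega)$ be one of these averages.

For each state $h$, take a probability vector $p_h$ on its cells. Let $F_h$ spread mass $p_{h,j}$ uniformly over the retained pieces of cell $j$. A $g$-pattern $\omega$ with cell counts $c_{h,j}$ has probability

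$$
P_p(\omega)=\prod_{h,j}\frac{p_{h,j}^{\,c_{h,j}}}{c_{h,j}!}.
$$

Number the cells of each state from left to right. If $Z_g$ is the $i$th point in cell $j$, the conditional mean of $F_g(Z_g)$ is

$$
u_p(\omega)=\sum_{j'<j}p_{g,j'}+p_{g,j}\,\frac i{c_{g,j}+1}.
$$

Neither expression depends on $\ell$, and $\sigma_g$ is determined by $\omega$.

Two points share a piece with probability at most $(N+1)^2/\ell$. Given that the points occupy specified distinct pieces, they are uniform on the corresponding box, and $F_g(Z_g)$ varies by at most $1/\ell$. Replacing $f_g$ by $f^\ell_g(\omega)$ therefore changes (14) by $O(1/\ell)$.

Let $\ell\to\infty$ along a subsequence on which the finitely many numbers $f_g^\ell(\omega)$ converge, with limits $\bar f_g(\omega)\ge0$. We obtain

$$
\sum_gm_g\sum_\omega\bar f_g(\omega)\,\sigma_g(\omega)\,P_p(\omega)\,\big(u_p(\omega)-\tau\big)\le0\quad\text{for every }p, \tag{15}
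$$

while $\bar f_{g_0}(\omega_0)\ge\eta/2$.

*Step 3: a prior under which every disagreement is costly.* Among pairs $(g,\omega)$ with $\bar f_g(\omega)>0$, choose one whose set $S$ of occupied cells is minimal under inclusion. Restrict $p$ to be supported on $S$. By minimality, every term that then contributes to (15) has occupied set exactly $S$.

Integrate (15) against a product measure over states. If state $h$ has one cell in $S$, use the point mass on that cell. Otherwise use the possibly improper Dirichlet density $\prod_jp_{h,j}^{a_{h,j}-1}$ on its cells in $S$, with parameters, from left to right,

$$
a_h=(\varphi_h,\,0,\,\dots,\,0,\,1-\varphi_h).
$$

Every contributing pattern has a positive count in each cell of $S$. Hence $P_p(\omega)$ has a finite, positive integral. After normalization, $p_g$ is Dirichlet with parameters $c_{g,j}+a_{g,j}$ when it has several cells, and these parameters sum to $m_g$.

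Let $r$ be the rank of $Z_g$ within its state, and put $t=i/(c_{g,j}+1)\in(0,1)$. The posterior mean $\bar u$ of $u_p(\omega)$ satisfies

$$
m_g\bar u=
\begin{cases}
r&\text{if state $g$ has one cell in $S$,}\\
r-(1-\varphi_g)t&\text{if $Z_g$ is in the first of several cells,}\\
r+\varphi_g-t&\text{if $Z_g$ is in an interior cell,}\\
r+\varphi_g-\varphi_gt&\text{if $Z_g$ is in the last of several cells.}
\end{cases}
$$

In all four cases,

$$
r+\varphi_g-1<m_g\bar u<r+\varphi_g .
$$

Since $m_g\tau=k_g+\varphi_g$, we have $\bar u<\tau$ when $r\le k_g$, and $\bar u>\tau$ when $r>k_g$. Thus $\sigma_g(\omega)(\bar u-\tau)>0$.

Every contributing term of (15) therefore has a strictly positive integral, and there is at least one such term. This contradicts (15). ∎

In the settings of Lemma 3, the small improvement can again be amplified. Let $R^{\mathcal T}_\mu$ denote the risk of the temporal thresholds $c_{g,\tau}=\inf\{z:H_g(z)>\tau\}$.

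**Theorem 3 (Unbounded Gains at Integer Levels and over Windows).** *Suppose all states have the same sample size $n\ge2$, and $\mu$ satisfies (a) or (b) of Lemma 3. There are $G_1$ and $\gamma>0$, depending only on $n$ and $\mu$, such that for all $G\ge G_1$ and all fixed $H_g$, one rule satisfies both of the following for all continuous laws:*

(i) *$R_\mu\le R_\mu^0$.*

(ii) *If $R^{\mathcal T}_\mu\le R^0_\mu/8$, then $R_\mu\le R^{\mathcal T}_\mu+\mathrm e^{-\gamma G}R^0_\mu$.*

*Proof.* Drop the common factor $m=n+2$ from the risk, so that the benchmark has risk $G\rho$ with $\rho>0$. Put

$$
\theta_{g,\tau}=F_g(c_{g,\tau}),\qquad D=\sum_g\int(\theta_{g,\tau}-\tau)^2\,d\mu,\qquad y=\frac1G\sum_g\int\min(\theta_{g,\tau},1-\theta_{g,\tau})\,d\mu .
$$

*The fallback.* Independently in each state, draw $\tau'\sim\mu$ and use Lemma 3 with $c=c_{g,\tau'}$. The total loss $\Lambda$ is a sum of $G$ independent $[0,1]$-valued variables. By Jensen's inequality,

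$$
\mathbb E\Lambda\le G\rho-\kappa Gy^m. \tag{16}
$$

*The test.* Define

$$
\hat D_g=\int\frac1{n(n-1)}\sum_{i\ne j}\big(\mathbb I(E_{g,i}\le c_{g,\tau})-\tau\big)\big(\mathbb I(E_{g,j}\le c_{g,\tau})-\tau\big)\,\mu(d\tau).
$$

These variables are independent and lie in $[-1,1]$, and their sum has mean $D$. On the event $\mathcal A=\{\sum_g\hat D_g\le G\rho/4\}$, use the temporal thresholds. Otherwise use the fallback.

Let $\xi_g$ be the $\mu$-measure of the levels at which sample $g$ has points on both sides of $c_{g,\tau}$. Then $\sum_g\mathbb E\xi_g\le nGy$. At any other level, the integrand defining $\hat D_g$ is at least $\min(\tau,1-\tau)^2$. The benchmark is at least as good as the thresholds $\pm\infty$, so $\int\min(\tau,1-\tau)^2d\mu\ge\rho$. Consequently,

$$
\hat D_g\ge\rho-2\xi_g. \tag{17}
$$

*Proof of (i) when $D\le G\rho/2$.* Taking expectations in (17) gives $y\ge\rho/(4n)$. By (16), the risk is at most

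$$
\mathbb E\max(D,\Lambda)\le\max\Big\{\frac{G\rho}2,\;G\rho-\kappa G\Big(\frac\rho{4n}\Big)^m\Big\}+\sqrt G .
$$

This is below $G\rho$ for large $G$.

*Proof of (i) when $D>G\rho/2$.* Hoeffding's inequality gives $\mathbb P(\mathcal A)\le\exp(-G\rho^2/32)$.

We also need a bound that vanishes with $y$. By (17), $\mathcal A$ implies $\sum_g\xi_g\ge3G\rho/8$, which is at least $2m$ for large $G$. A sum of independent $[0,1]$-valued variables with mean $\nu$ reaches $t$ with probability at most $(\mathrm e\nu/t)^t$, by Chernoff's bound. Hence $\mathbb P(\mathcal A)\le(nGy)^{2m}$.

Take the geometric mean of the two bounds. The risk is then at most

$$
\mathbb E\Lambda+G\,\mathbb P(\mathcal A)\le G\rho-Gy^m\Big(\kappa-(nG)^m\mathrm e^{-G\rho^2/64}\Big).
$$

The last factor is positive for large $G$, uniformly in the laws and the $H_g$.

*Proof of (ii).* If $D\le G\rho/8$, Hoeffding's inequality gives $\mathbb P(\mathcal A^c)\le\exp(-G\rho^2/128)$. The risk is at most $D+G\,\mathbb P(\mathcal A^c)$. Take $\gamma=\rho^2/256$ and increase $G_1$ if necessary. ∎

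## 5 Worked Examples

The following are exact consequences of Section 4. We report no simulations.

**(F1) A correct temporal channel removes almost all of the error.** If $H_g=F_g$, then $V_g=B_g=\frac16$ and $\pi^*=1$. Under the conditions of Theorem 1, the all-level risk falls from $G/6$ to at most $G_0/6$.

**(F2) A useless channel harms every fixed gate, but not Algorithm 1.** Suppose each $H_g$ is concentrated below the support of $F_g$, and the sample sizes are equal. Then $V_g=0$ and $M_g=\frac13$. A fixed weight $\pi$ multiplies the benchmark risk by $1+\pi^2(2m-1)$. Algorithm 1 finds $\hat V=0$ and reproduces the benchmark's coverage exactly.

**(F3) One observation changes the single-level answer.** Let $\alpha=0.1$. With 19 scores per state, the usual Mondrian threshold is admissible for every $G$. With 18 scores per state it is dominated for every $G$. For large $G$, a dominating rule has an exponentially small fraction of its risk when the temporal thresholds are correct.

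**(F4) The phenomenon occurs in the tail.** The window of coverage levels from 80% to 95% is longer than $2/(n+2)$ for every $n\ge12$. It therefore satisfies condition (b), and Theorem 3 applies.

## 6 Discussion and Conclusion

**When gating is free.** Two mechanisms combine. With many states, the data reveal accurately whether the temporal channel is useful. The rare failures of this assessment are paid for by a small improvement available within each state. Theorem 2 shows that, at a single level, no number of states can substitute for the second mechanism.

**Limitations.** **(L1)** We have not computed $G_0$, and our proof would give a large value. The threshold $G_1$ also depends on $n$ and $\mu$. **(L2)** The states are discrete and the scores are independent given the states. Overlapping kernels, serial dependence and drift within a state are not covered. **(L3)** As in the Gaussian Stein phenomenon, the guarantee concerns total risk. An individual state or level can be worse off, and exact state-wise validity is not retained. We make no claim about interval scores. **(L4)** Theorem 2 rules out exact dominance, not approximate dominance. For a fixed common $n\ge2$, the test in Theorem 3 with the benchmark as fallback loses only an exponentially small amount in $G$, by Hoeffding's inequality applied to $\sum_g\hat D_g$ and to $\Lambda$.

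**Extensions.** Natural next questions are the smallest possible $G_0$, a characterization of all level measures $\mu$ that admit unbounded gains, and a version for overlapping neighborhoods.

**Conclusion.** In this model, an evidence gate can be chosen from data so that it retains almost all of the oracle's all-level gain and never loses to state-wise calibration, given sufficiently many comparably sampled states. At a single level with $n$ scores per state, the best state-wise threshold can be dominated exactly when $(n+2)\alpha$ is an integer.
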